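# How Much Independence Do Rényi Divergence and Friends Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of divergences between two $s$-Hölder densities on $[0,1]^d$ when the observations are only $k$-wise independent. For the Rényi, Tsallis and Kullback–Leibler divergences we find the minimax rate for every $k\ge2$, $s$ and $d$. It is $n^{-1/2}+n^{-2s/(2s+d)}$ for $k=2,3$, it is $n^{-1/2}+n^{-3s/(2s+d)}$ for $k=4,5$, and it equals the i.i.d. rate for $k\ge6$. One estimator attains all of these rates without knowing $k$. The lower bounds hold even if each of the two samples, taken alone, is i.i.d. We also show that for paired data, losing the links between the pairs moves the critical smoothness from $d/4$ to $d/2$.

## 1 Introduction

A divergence depends only on two marginal distributions, so it makes sense whatever the joint law of the observations may be. Its estimators, however, are nearly always analyzed under full independence. How much of that independence is needed?

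Full independence can fail in ways that are hard to see. Samples generated from hash functions or short random seeds are often guaranteed only to be $k$-wise independent. Two simulations may share random numbers, and two de-identified lists may describe the same people. None of this affects the mean squared error of a kernel density estimator, which needs only pairwise independence within one sample.

Krishnamurthy, Kandasamy, Póczos and Wasserman [13] analyzed a plug-in divergence estimator and its first- and second-order corrections. With $\rho=n^{-s/(2s+d)}$, their three rates are $\rho$, $n^{-1/2}+\rho^2$ and $n^{-1/2}+\rho^3$. For rough densities none of these matches the lower bound, so they appear to be artifacts of where an expansion was stopped.

We show that they are minimax rates. For the Rényi divergence, the second is exactly optimal under 2- or 3-wise independence, and the third under 4- or 5-wise independence. Six-wise independence gives the same rate as full independence. The first rate is optimal for total variation under $k$-wise independence, for every fixed $k\ge2$.

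The upper bound needs a new estimator, because sample splitting no longer makes the pilot estimate independent of its correction. Our remedy is to use coarser pilots for finer corrections. The lower bound constructs $k$-wise independent laws that, with probability close to one half, exactly imitate independent samples from densities with a different divergence.

Section 2 reviews earlier work. Sections 3 and 4 give the estimator and the results, Section 5 outlines the proofs, and Section 6 lists open questions. The appendices contain the complete proofs.

### 1.1 Preliminaries

We observe $X_1,\dots,X_n$, each with density $p$, and $Y_1,\dots,Y_n$, each with density $q$, on $[0,1]^d$. Let $\mathcal I_k(p,q)$ be the set of joint laws with these marginals under which any $k$ of the $2n$ observations are mutually independent. Write $f=(p,q)$. The target is
$$T(p,q)=\int\phi(f(x))\,dx .$$
The choice $\phi(x,y)=x^\alpha y^{1-\alpha}$ gives the Rényi divergence $\log T/(\alpha-1)$ and the Tsallis divergence $(T-1)/(\alpha-1)$. The choices $x\log(x/y)$ and $(x-y)^2$ give the Kullback–Leibler and $L_2^2$ divergences.

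Two rates recur:
$$\rho=n^{-\frac{s}{2s+d}},\qquad r_\star=n^{-1/2}+n^{-\frac{4s}{4s+d}} .$$
Note that $\rho^4\le r_\star$. Products of vectors in $\mathbb R^2$ are symmetric tensor products, so the $r$th term of a Taylor expansion is $D^r\phi(z)[e^r]/r!$. Throughout, $n$ is large. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, the densities or the joint law.

## 2 Related Work

For one i.i.d. sample, the theory of smooth integral functionals is due to Bickel and Ritov [5], Birgé and Massart [6], Laurent [15], and Kerkyacharian and Picard [11]. Below smoothness $d/4$ the optimal estimators include a cubic correction; see also Tchetgen et al. [19]. Two-sample functionals are treated in [13, 14, 10] and by Berrett and Samworth [4]. All of these works assume full independence. We claim no novelty for the rate $r_\star$ in that setting.

Källberg and Seleznjev [9] estimate quadratic functionals from $m$-dependent sequences. There, observations that are far apart in a known order are independent. Under $k$-wise independence, no two large groups of observations need be independent.

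Balakrishnan, Kennedy and Wasserman [2] show that first-order corrections are optimal when only the accuracy of a pilot estimate is known. Their result removes smoothness and keeps independence. Ours keeps smoothness and weakens independence, and it also identifies a model in which the second-order rate is optimal.

Limited independence is a standard theme in computer science. Alon, Matias and Szegedy [1] use the fact that the variance of a quadratic statistic needs only 4-wise independence. Pătraşcu and Thorup [18] prove sharp thresholds for hashing by mixing laws whose deviations from independence cancel, and Benjamini et al. [3] study Boolean functions. We know of no earlier minimax rates for nonlinear density functionals in this model. Paired samples with lost links were studied in a parametric setting by DeGroot and Goel [8].

We borrow several tools. The blockwise Taylor estimator (3) is that of Koltchinskii and Li [12]. The treatment of quadratic terms follows [15], and the truncation of cubic terms is in the spirit of [11, 19]. Priors with matching moments come from Lepski, Nemirovski and Spokoiny [16]. The proof of Theorem 3 is suggested by Gauss–Poisson processes [17], in which hidden pairs and correlated intensities enter the generating functional in the same way.

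## 3 The Estimator

Choose an integer $\ell$ with $2^\ell\asymp n^{1/(2s+d)}$. For $i\ge-\ell$, *level $i$* is the partition of $[0,1]^d$ into $m_i=2^{(\ell+i)d}$ equal cubes. Level $0$ is thus the usual resolution for density estimation. Let $\Pi_i$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil s\rceil$ on each of these cubes. Its kernel is bounded, so it also acts on measures. Put
$$f_i=\Pi_if,\qquad e_i=f-f_i,\qquad g_i=f_{i+1}-f_i .$$

We expand $T$ about $f_0$ and split the powers of $e_0$ by level. Define
$$Q_i=g_i(e_i+e_{i+1}),\qquad C_{i,i}=g_i^2(e_i+2e_{i+1}),\qquad C_{h,i}=3g_hQ_i\quad(0\le h<i).$$
Choose $I$ with $m_I\asymp n^{2d/(4s+d)}$, so that $0\le I\le\ell$ for large $n$. The pilot level attached to the index $i$ is
$$\lambda(i)=-\lfloor 3i/4\rfloor ,$$
which decreases as $i$ grows. The quantities to be estimated are
$$
\begin{aligned}
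A_0&=\int\phi(f_0),\qquad A_1=\int D\phi(f_0)[e_0],\qquad A_2=\frac12\sum_{0\le i<I}\int D^2\phi(f_{\lambda(i)})[Q_i],\\
A_3&=\frac12\sum_{0\le i<I}\int D^3\phi(f_{\lambda(i)})[(f_0-f_{\lambda(i)})Q_i]+\frac16\sum_{\substack{0\le h\le i\\ h+i\le3\ell/4}}\int D^3\phi(f_{\lambda(h+i)})[C_{h,i}] .
\end{aligned}\tag{1}
$$

Each summand of $A_r$ is a *term of degree $r$*. It has the form
$$\theta=\int\Psi(f_\lambda)[u_1\cdots u_r],\qquad u_i=U_if,\tag{2}$$
where $\Psi$ is a multiple of $D^r\phi$ and $\lambda\le0$. The operators $U_1,\dots,U_{r-1}$ are differences of two projections. The last operator $U_r$ is a combination of one or two operators $\mathrm{Id}-\Pi_i$ with $i\ge0$.

To estimate (2), form four disjoint blocks, each with $\lfloor n/4\rfloor$ observations from each sample. Let $\mathbb F^{(0)},\dots,\mathbb F^{(3)}$ be their $\mathbb R^2$-valued empirical measures. The last $r$ blocks estimate the product $G=u_1\cdots u_r$ by
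$$\widehat G=\hat u_1\cdots\hat u_r,\qquad \hat u_i=U_i\mathbb F^{(3-r+i)} .$$
Only the last factor is a measure, so $\widehat G$ is a well-defined measure. If $r=0$, then $G=1$ and $\widehat G$ is Lebesgue measure.

The remaining blocks estimate the coefficient $\Psi(f_\lambda)$. With $\hat f^{(t)}=\Pi_\lambda\mathbb F^{(t)}$ for $0\le t\le 3-r$, let
$$\widehat W=\sum_{t=0}^{3-r}\frac1{t!}D^t\Psi(\hat f^{(0)})\big[\hat f^{(1)}-\hat f^{(0)},\dots,\hat f^{(t)}-\hat f^{(0)}\big].\tag{3}$$
We reset $\widehat W$ to zero on every level-$\lambda$ cube on which some $|\hat f^{(t)}|$ exceeds $K_0$. Here $K_0$ is a constant with $K_0\ge1+\|f_i\|_\infty$ for all $i$ and all admissible $f$.

The estimate of the term is $\hat\theta=\langle\widehat W,\widehat G\rangle$, the integral of $\widehat W$ against $\widehat G$. Summing over the terms of $A_r$ gives $\widehat A_r$. Finally, with $[\,\cdot\,]_c$ denoting clipping to $[-c,c]$, we set
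$$\widehat T=\widehat A_0+\widehat A_1+[\widehat A_2]_{K\rho^2}+\mathbf 1\{s<d/4\}\,[\widehat A_3]_{K\rho^3},$$
where $K$ is the constant in Lemma 7. Clipping limits the harm done by a correction when the data are not independent enough to support it.

## 4 Theoretical Results

We use the density class of [13].

**Assumption 1 (Densities).** Both $p$ and $q$ lie in the periodic Hölder class $\Sigma(s,L)$. That is, their derivatives of order $s_0$, the largest integer strictly below $s$, are $(s-s_0)$-Hölder with constant $L$. Moreover $\kappa_l\le p,q\le\kappa_u$, where $0<\kappa_l<1<\kappa_u$. These parameters are known.

**Assumption 2 (Functional).** $\phi\in C^\infty(\mathbb R^2)$.

A function that is smooth near $[\kappa_l,\kappa_u]^2$ satisfies Assumption 2 after multiplication by a cutoff, which does not change $T$. Suprema over $p,q$ always refer to Assumption 1.

**Theorem 1.** *Under Assumptions 1 and 2, for every $k\ge2$,*
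$$\sup_{p,q}\ \sup_{\mathbb P\in\mathcal I_k(p,q)}\mathbb E|\widehat T-T|\lesssim r_\star+\rho^{\lfloor k/2\rfloor+1}.$$
*The bound for $k=2$ also holds if each sample is pairwise independent and the dependence between the samples is arbitrary. If $\phi$ is a quadratic polynomial, the risk is $O(r_\star)$ for $k\ge4$.*

No estimator does better, even one that knows $k$.

**Theorem 2.** *Under Assumptions 1 and 2, let $k\ge2$ and suppose $D^2\phi(1,1)\ne0$. If $k\in\{4,5\}$, suppose also that $D^3\phi(1,1)\ne0$. Then for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde T}\ \sup_{p,q}\ \sup_{\mathbb P\in\mathcal I_k(p,q)}\mathbb P\Big[|\widetilde T-T|\ge c\big(r_\star+\rho^{\lfloor k/2\rfloor+1}\big)\Big]\ge c .$$
*If each derivative required to be nonzero has a nonzero mixed entry, the supremum may be restricted to laws under which each sample is i.i.d.*

The last statement means that no check on the two samples separately can protect against the loss.

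The first-order rate is also optimal in a more familiar model. Suppose $n$ pairs are drawn independently from an unknown joint distribution with marginals $p$ and $q$. If the pairs are observed, we can take $X$'s from one half and $Y$'s from the other, and so attain $r_\star$. In the *unlinked* model we see only the unordered set of $X$'s and the unordered set of $Y$'s.

**Theorem 3.** *Under Assumptions 1 and 2, if $\partial_1\partial_2\phi(1,1)\ne0$, the minimax expected absolute error in the unlinked model is of order $n^{-1/2}+\rho^2$.*

### 4.1 Some examples

For a given divergence, let $\mathfrak M_k$ be the minimax expected absolute error over Assumption 1 and $\mathcal I_k$.

**Corollary 4 (Rényi, Tsallis and Kullback–Leibler).** *For the Rényi and Tsallis divergences of any fixed order $\alpha\ne0,1$, and for the Kullback–Leibler divergence,*
$$\mathfrak M_k\asymp\begin{cases}n^{-1/2}+n^{-2s/(2s+d)},&k=2,3,\\ n^{-1/2}+n^{-3s/(2s+d)},&k=4,5,\\ n^{-1/2}+n^{-4s/(4s+d)},&k\ge6.\end{cases}$$
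*The same holds for $\int p^\alpha q^\beta$ when $\alpha\beta\neq0$ and $(\alpha,\beta)\ne(1,1)$.*

**Corollary 5 ($L_2^2$).** *For the $L_2^2$ divergence and for $\int pq$, we have $\mathfrak M_k\asymp n^{-1/2}+\rho^2$ when $k=2,3$, and $\mathfrak M_k\asymp r_\star$ when $k\ge4$.*

The least $k\ge 2$ that gives the i.i.d. rate is therefore as follows.

| | $s<d/4$ | $d/4\le s<d/2$ | $s\ge d/2$ |
|---|---|---|---|
| Rényi, Tsallis, Kullback–Leibler | 6 | 4 | 2 |
| $L_2^2$ | 4 | 4 | 2 |

In particular, the Rényi and $L_2^2$ divergences are equally hard under full independence, but their rates differ by a power of $n$ under 4-wise independence when $s<d/4$.

For a nonsmooth functional, raising $k$ need not help at all.

**Corollary 6 (Total variation).** *For $\frac12\int|p-q|$ and every fixed $k\ge2$, we have $\mathfrak M_k\asymp\rho$, with constants depending on $k$.*

All three corollaries remain true if each sample is required to be i.i.d.

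## 5 Proof Sketches

### 5.1 Upper Bound

The first ingredient is deterministic.

**Lemma 7.** *We have $|T-A_0-A_1-A_2-A_3|\lesssim r_\star$. There is a constant $K$ such that $|A_2|\le K\rho^2$ and $|A_3|\le K\rho^3$.*

The second controls a single term.

**Lemma 8.** *For a term (2), put $\sigma=\sqrt{m_\lambda/n}$ and $b=\|G\|_\infty$. For $1\le i<r$, let $B_i\ge\rho$ satisfy $\sup_x\mathbb E|\hat u_i(x)|^2\lesssim B_i^2$, and put $B=\prod_{1\le i<r}B_i$, with $B=1$ if $r\le1$. If $\max(r,1)\le j\le3$ and the observations are $2j$-wise independent, then*
$$\mathbb E|\hat\theta-\theta|\lesssim\frac{b+B}{\sqrt n}+\sigma^{j-r+1}(b+B\sigma).$$

We cannot condition on the pilot, so we expand the estimator itself about the truth. Its part of degree at most $j$ in the observations has the same mean and variance as under full independence. The remainder is bounded by Cauchy–Schwarz, which allows the errors of $\widehat W$ and $\widehat G$ to be perfectly aligned and costs $\sigma^{j-r+2}B$.

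Since $B$ grows with the level of the correction, this cost would be too large if every pilot were at level $0$. The choice $\lambda(i)\approx-3i/4$ shrinks $\sigma$ fast enough to make the costs summable, and slowly enough to keep Lemma 7 true.

### 5.2 Lower Bound

Let $\mu$ be the uniform law on $[-1,1]$. Let $\Lambda_r$ be the Legendre polynomial of degree $r$, so that $|\Lambda_r|\le1$ on $[-1,1]$. For $x\in[-1,1]$, let $P_x$ be the law of $N$ independent signs, each with mean $ax$.

**Lemma 9.** *For each $r\ge0$ there are $\gamma_r\in(0,1]$ and $N_r$ with the following property. If $N\ge N_r$ and $0<a\le N^{-1/2}$, there are signed measures $\Delta^r_x$ on $\{\pm1\}^N$, continuous in $x$, such that:*

1. *$|\Delta_x^r|\le P_x$;*
2. *every marginal of $\Delta^r_x$ on fewer than $r$ coordinates is zero, including the total mass if $r\ge1$;*
3. *$\int\Delta^r_x\,d\mu(x)=\gamma_r\int\Lambda_r(x)P_x\,d\mu(x)$.*

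By property 3, adding $\Delta_x^r$ to the sampling law has exactly the same effect as changing the prior on $x$ in its $r$th moment. We apply such a perturbation in every cube of a partition, multiplied by one common fair sign $S$. When $S=1$, the data imitate independent samples under a prior for which $T$ is shifted by order $\rho^r$.

By property 2, it takes $r$ observations to see the perturbation in one cube, and that effect vanishes on averaging over $S$. Dependence is visible only through two cubes at once, which takes $2r$ observations. The law is therefore $(2r-1)$-wise independent.

## 6 Discussion

For the Rényi divergence, the correction of order $j$ improves the rate when the observations are $2j$-wise independent, and no method achieves that improvement with less. Three corrections reach the i.i.d. rate, which explains the threshold six. Several questions remain open.

1. What is the rate when only a small number of unknown individuals appear in both samples?
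2. How does the error at confidence level $1-\delta$ depend jointly on $\delta$ and $k$?
3. For total variation, what is the rate when $k$ grows with $n$?

## A The von Mises Expansion

The kernel of $\Pi_i$ is $O(m_i)$ and vanishes unless both arguments lie in the same cube. Since $\Pi_i$ reproduces polynomials, Taylor's theorem gives $\|e_i\|_\infty\lesssim2^{-(\ell+i)s}$. Thus, for all $i\ge-\ell$,
$$\|f_i\|_\infty\lesssim1,\qquad\|e_i\|_\infty+\|g_i\|_\infty\lesssim\rho2^{-is},\qquad m_i/n\asymp\rho^22^{id}.\tag{4}$$

**Proof of Lemma 7.** By Taylor's theorem,
$$T=A_0+A_1+\frac12\int D^2\phi(f_0)[e_0^2]+\frac16\int D^3\phi(f_0)[e_0^3]+O(\rho^4).$$
Since $g_i=e_i-e_{i+1}$, we have $Q_i=e_i^2-e_{i+1}^2$ and $e_h^3-e_{h+1}^3=C_{h,h}+3g_he_{h+1}^2$. Telescoping gives
$$e_0^2=\sum_{0\le i<I}Q_i+e_I^2,\qquad e_0^3=\sum_{0\le h\le i}C_{h,i}.$$
From (4), and from $h+2i\ge\frac32(h+i)$ when $h\le i$,
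$$\|Q_i\|_\infty\lesssim\rho^22^{-2is},\qquad\|C_{h,i}\|_\infty\lesssim\rho^32^{-3(h+i)s/2},\qquad\|f_0-f_{\lambda(i)}\|_\infty\lesssim\rho2^{3is/4}.\tag{5}$$
These bounds give $|A_2|\lesssim\rho^2$ and $|A_3|\lesssim\rho^3$.

In the quadratic part, dropping $e_I^2$ costs $O(m_I^{-2s/d})=O(r_\star)$. In the $i$th summand we expand $D^2\phi(f_0)$ to first order about $f_{\lambda(i)}$. This produces $A_2$ and the first sum in $A_3$, with total error
$$\lesssim\sum_{i\ge0}\rho^22^{3is/2}\cdot\rho^22^{-2is}\lesssim\rho^4 .$$

In the cubic part, at most $v+1$ pairs have $h+i=v$. Replacing $f_0$ by $f_{\lambda(v)}$ costs $\lesssim\sum_v(v+1)\rho^42^{-3vs/4}\lesssim\rho^4$. Dropping the pairs with $v>3\ell/4$ costs $\lesssim\rho^3\ell\,2^{-9\ell s/8}\lesssim\rho^4$, because $2^{-\ell s}\asymp\rho$. ∎

## B Detailed Proofs of the Upper Bound

Say that a statistic has *degree at most $j$* if it is a finite sum of bounded functions, each depending on at most $j$ observations. Under $2j$-wise independence, such a statistic has the same first two moments as under full independence. We call this the *transfer principle*.

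### B.1 Proof of Lemma 8

Write $m=m_\lambda$ and $\tau=j-r$. Note that $\sigma\lesssim\rho$.

**Step 1: the product.** We claim that for every fixed bounded $w$,
$$\mathbb E\langle w,\widehat G-G\rangle^2\lesssim B^2\|w\|_2^2/n.\tag{6}$$
This is trivial for $r=0$. For $r\ge1$ the statistic has degree at most $r\le j$, so we may assume full independence.

Each $U_i$ is self-adjoint and uniformly bounded on $L_2$. For a fixed $w'$, the variable $\langle w',\hat u_i\rangle$ is the integral of $U_iw'$ against an empirical measure. It is therefore unbiased for $\langle w',u_i\rangle$, with variance $O(\|w'\|_2^2/n)$. Now write
$$\widehat G-G=\sum_{i=1}^r\hat u_1\cdots\hat u_{i-1}(\hat u_i-u_i)u_{i+1}\cdots u_r .$$
Conditioning on the earlier blocks, the $i$th summand contributes a second moment of order at most
$$\frac1n\int|w|^2\prod_{h<i}\mathbb E|\hat u_h|^2\prod_{h>i}|u_h|^2 .$$
For $h<r$ we have $|u_h|\lesssim B_h$, and for $i<r$ we have $|u_r|\lesssim\rho\le B_i$. This proves (6).

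**Step 2: the pilot errors.** Let $\xi^{(t)}=\hat f^{(t)}-f_\lambda$. For a level-$\lambda$ cube $R$, let $\zeta_R=\max_t\sup_R|\xi^{(t)}|$.

After rescaling $R$ to the unit cube, each coefficient of the polynomial $\xi^{(t)}$ is an average of $\lfloor n/4\rfloor$ centered variables. These variables are $O(m)$ and have variance $O(m)$. Expanding the $2j$th power, which uses only $2j$-wise independence, gives
$$\mathbb E\zeta_R^{2j}\lesssim\sum_{i=1}^{j}(m/n)^{2j-i}\lesssim\sigma^{2j}.\tag{7}$$

**Step 3: the polynomial part.** Write the right side of (3) as $H_\Psi(\hat f^{(0)},\dots,\hat f^{(3-r)})$. Let $W^\circ(x)$ be the Taylor polynomial of degree $\tau$ of $H_\Psi$ about $(f_\lambda(x),\dots,f_\lambda(x))$, evaluated at the estimates.

Let $\Psi^\circ$ be the Taylor polynomial of degree $\tau$ of $\Psi$ about $f_\lambda(x)$. Then $H_{\Psi^\circ}$ is a polynomial of degree at most $\tau$ in $\xi(x)$, while $H_{\Psi-\Psi^\circ}=O(|\xi(x)|^{\tau+1})$ as $\xi(x)\to0$. Hence $W^\circ(x)=H_{\Psi^\circ}$.

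The statistic $\langle W^\circ,\widehat G\rangle$ has degree at most $\tau+r=j$. By the transfer principle, we may assume full independence for the rest of this step. Averaging over blocks $1,\dots,3-r$ turns $H_{\Psi^\circ}$ into the Taylor expansion of $\Psi^\circ(f_\lambda(x))$ about $\hat f^{(0)}(x)$. This expansion is exact because $\tau\le3-r$. Thus $\mathbb EW^\circ=\Psi(f_\lambda)$, and $V=\langle W^\circ,G\rangle$ has mean $\theta$.

Let $V^-$ and $\zeta^-_R$ be computed after deleting the point mass of one observation from its empirical measure. The deletion changes one $\xi^{(t)}$ by $O(m/n)$, and only on the cube $R$ containing that observation. Since $R$ has volume $1/m$,
$$|V-V^-|\lesssim\frac bn(1+\zeta_R^-)^\tau .$$
The variables $\zeta^-$ are independent of the deleted observation, and (7) bounds their moments on each fixed cube. So $\mathbb E(V-V^-)^2\lesssim b^2/n^2$.

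The Efron–Stein inequality [7, Theorem 3.1] states that $\operatorname{Var}V\le\sum_i\mathbb E(V-V_i)^2$ whenever $V_i$ does not depend on observation $i$. It gives $\operatorname{Var}V\lesssim b^2/n$. Also $W^\circ$ is independent of $\widehat G$, and $\mathbb E\|W^\circ\|_2^2\lesssim1$ by (7). Applying (6) conditionally on $W^\circ$, we obtain
$$\mathbb E\big(\langle W^\circ,\widehat G\rangle-\theta\big)^2\lesssim(b^2+B^2)/n.\tag{8}$$

**Step 4: the remainder.** We return to the given joint law. For a function $w$ on $R$, let $\|w\|_R$ be its $C^{d+1}$ norm after rescaling $R$ to the unit cube. We claim that, for every realization of the data,
$$\|\widehat W-W^\circ\|_R\lesssim\zeta_R^{\tau+1}.\tag{9}$$
On polynomials of bounded degree, $\|\cdot\|_R$ is equivalent to the supremum norm. If $\widehat W$ was not reset on $R$, then $f_\lambda$ and all the $\xi^{(t)}$ have bounded norm. The integral form of Taylor's remainder and the product rule then give (9). If $\widehat W$ was reset, then $\zeta_R\ge1$, and $\|W^\circ\|_R\lesssim(1+\zeta_R)^\tau\lesssim\zeta_R^{\tau+1}$.

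A $C^{d+1}$ function on the unit cube extends to a 2-periodic function of comparable norm. The Fourier coefficients of the extension are bounded by a constant times this norm times $(1+|\nu|)^{-d-1}$, for $\nu\in\mathbb Z^d$. Let $\chi_\nu$ be the corresponding exponentials, rescaled to $R$, and set
$$\eta_R=m\sum_{\nu\in\mathbb Z^d}(1+|\nu|)^{-d-1}\Big|\int_R\chi_\nu\,d(\widehat G-G)\Big| .$$
Then $|\langle w\mathbf 1_R,\widehat G\rangle|\lesssim\|w\|_R(b+\eta_R)/m$ simultaneously for all $w$, including random ones. By (6) and Minkowski's inequality, $(\mathbb E\eta_R^2)^{1/2}\lesssim mB/\sqrt{nm}=B\sigma$. Therefore
$$\mathbb E|\langle\widehat W-W^\circ,\widehat G\rangle|\lesssim\frac1m\sum_R\mathbb E\big[\zeta_R^{\tau+1}(b+\eta_R)\big]\lesssim\sigma^{\tau+1}(b+B\sigma).$$
For $r\ge1$, the last step uses Cauchy–Schwarz and (7), since $2(\tau+1)\le2j$. For $r=0$, it uses $\eta_R=0$ and $j+1\le2j$. Combining this with (8) proves the lemma. ∎

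### B.2 Proof of Theorem 1

Let $j=\min(3,\lfloor k/2\rfloor)$. The pointwise variance of $\Pi_i\mathbb F^{(t)}$ is $O(m_i/n)$. By (4) and (5), we may therefore use the bound $\rho2^{id/2}$ in Lemma 8 for a factor $g_i$, and the bound $\rho2^{3is/4}$ for a factor $f_0-f_{\lambda(i)}$. Up to constants, this gives the following upper bounds.

| Term | $r$ | $\sigma$ | $b$ | $B$ |
|---|---|---|---|---|
| $A_0$ | 0 | $\rho$ | $1$ | $1$ |
| $A_1$ | 1 | $\rho$ | $\rho$ | $1$ |
| $Q_i$ | 2 | $\rho2^{-3id/8}$ | $\rho^22^{-2is}$ | $\rho2^{id/2}$ |
| $(f_0-f_{\lambda(i)})Q_i$ | 3 | $\rho2^{-3id/8}$ | $\rho^32^{-5is/4}$ | $\rho^22^{i(3s/4+d/2)}$ |
| $C_{h,i}$, with $v=h+i$ | 3 | $\rho2^{-3vd/8}$ | $\rho^32^{-3vs/2}$ | $\rho^22^{vd/2}$ |

We claim that
$$\mathbb E|\widehat A_r-A_r|\lesssim r_\star+\rho^{j+1}\qquad\text{for }r\le j,\tag{10}$$
where $s<d/4$ is assumed if $r=3$. In each degree, the values of $b$ sum to $O(\rho^r)$. So the contributions involving $b$ in Lemma 8 total $O(n^{-1/2}+\rho^{j+1})$. It remains to sum $Bn^{-1/2}$ and $\sigma^{j-r+2}B$. For $r\le1$ this is immediate.

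*The terms $Q_i$.* Here $j\ge2$, so $\sigma^jB\lesssim\rho^{j+1}2^{-id/4}$, which is summable. Also
$$\sum_{i<I}Bn^{-1/2}\lesssim\sqrt{m_I}/n\lesssim r_\star .$$

*The terms $(f_0-f_{\lambda(i)})Q_i$.* Here $j=3$, and $\sigma^2B\lesssim\rho^42^{i(3s-d)/4}$ is summable because $s<d/4$. Since $i\le\ell$, we have $B\lesssim\rho2^{id/2}$. The sum of $Bn^{-1/2}$ is thus bounded as in the previous case.

*The terms $C_{h,i}$.* Here $\sigma^2B\lesssim\rho^42^{-vd/4}$, which is summable over $(h,i)$. Since $v\le3\ell/4$,
$$\sum Bn^{-1/2}\lesssim\ell\rho^22^{3\ell d/8}n^{-1/2}\asymp n^{-\frac{3s+d/8}{2s+d}}\log n\lesssim n^{-\frac{4s}{4s+d}} .$$
The last inequality holds because
$$(3s+d/8)(4s+d)-4s(2s+d)=4(s-d/16)^2+7d^2/64>0 .$$
This proves (10).

By Lemma 7, clipping cannot increase the errors in (10). A clipped correction of degree $r>j$ has error at most $2K\rho^r\lesssim\rho^{j+1}$. If $s\ge d/4$, omitting $A_3$ costs $O(\rho^3)=O(n^{-1/2})$. Together with Lemma 7 and $\rho^4\le r_\star$, this proves the main bound.

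If $\phi$ is quadratic, then $A_3=\widehat A_3=0$ and the remainder in Step 4 of Lemma 8 needs a closer look. Take $j=2$. The function $\Psi$ is a polynomial of degree at most $2-r=\tau$, so $\widehat W=W^\circ$ except on reset cubes, where $\zeta_R\ge1$. We may therefore replace (9) by
$$\|\widehat W-W^\circ\|_R\lesssim\zeta_R^\tau\mathbf 1\{\zeta_R\ge1\}.$$
By (7), the right side has mean $O(\sigma^4)$. If $r\ge1$, it also has $L_2$ norm $O(\sigma^2)$. The remainder for one term is thus $O(\sigma^4b+\mathbf 1\{r\ge1\}\sigma^3B)$.

For $r=0$ and $r=2$, these remainders sum to $O(\rho^4)$ by the table. For $r=1$ the remainder is exactly zero. Indeed, $\Psi$ is then affine, so $\widehat W$ and $W^\circ$ both lie in the range of $\Pi_0$, which $\widehat G=(\mathrm{Id}-\Pi_0)\mathbb F^{(3)}$ annihilates. The total risk is therefore $O(r_\star)$.

Finally, suppose only that each sample is pairwise independent, and take $j=1$. A statistic of degree at most one is the sum of a statistic of the $X$'s and a statistic of the $Y$'s. Its mean is the same as under full independence, and its variance is at most twice as large. So (6), (7) and (8) hold up to constants, and the rest of the proof is unchanged. ∎

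## C Detailed Proofs of the Lower Bounds

We use the standard method of two priors [20, Section 2.7].

**Lemma 10.** *Let two priors on the model induce data laws $\bar P_0,\bar P_1$ with $\int\min(d\bar P_0,d\bar P_1)\ge\gamma$. Suppose $|t_0-t_1|\ge4\delta$, and that $|T-t_i|>\delta$ has probability at most $\gamma/4$ under prior $i$. Then every estimator has error at least $\delta$ with probability at least $\gamma/4$ under some law in the model.*

*Proof.* The test that selects the $t_i$ nearer to $\widetilde T$ has error probabilities summing to at least $\gamma$. So for some $i$, the event $|\widetilde T-t_i|\ge2\delta$ has probability at least $\gamma/2$ under prior $i$. Now remove the event $|T-t_i|>\delta$. ∎

Fix $u\in C_c^\infty((0,1)^d)$ with $|u|\le1$, $\int u=0$ and $\int u^3\ne0$. Split the unit cube into $m=M^d$ equal cubes $R$, and let $u_R$ be the copy of $u$ on $R$, rescaled in its argument only. For $x\in[-1,1]^m$, set
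$$p_x=1+a\sum_Rx_Ru_R,\qquad a=c_0M^{-s}.$$
For a small enough constant $c_0\le1/2$, all these densities satisfy Assumption 1. With
$$F(x,y)=\int\phi(1+axu,1+ayu)-\phi(1,1)\qquad(x,y\in[-1,1]),$$
we have
$$T(p_x,p_y)=\phi(1,1)+\frac1m\sum_RF(x_R,y_R).\tag{11}$$

### C.1 Proof of Lemma 9

For $r=0$, take $\Delta_x^0=P_x$ and $\gamma_0=1$. Let $r\ge1$, and let $Z$ be the sum of the signs divided by $\sqrt N$. Define
$$h=\frac{\int\Lambda_r(x)P_x\,d\mu(x)}{\int P_x\,d\mu(x)} .$$
This is a function of $Z$, and $|h|\le1$. The measures $hP_x$ satisfy properties 1 and 3 with constant $1$. We now correct their low-order marginals.

For a signed measure $\nu$, define $\mathcal R\nu=\mathbf 1\{|Z|\le1\}\,\pi(Z)P_0$. Here $\pi$ is the polynomial of degree less than $r$ for which
$$\int Z^i\,d(\mathcal R\nu)=\int Z^i\,d\nu\qquad(0\le i<r).$$
By the central limit theorem, the matrix $\big(\int_{|Z|\le1}Z^{i+i'}dP_0\big)_{0\le i,i'<r}$ converges to a positive definite matrix as $N\to\infty$. So for large $N$ the map $\mathcal R$ is well defined and linear, and the coefficients of $\pi$ are $O(\max_{i<r}|\int Z^id\nu|)$. Set
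$$\Delta_x^r=\gamma_r\big(hP_x-\mathcal R(hP_x)\big).$$

*Property 1.* Under $P_x$, the mean of $Z$ lies in $[-1,1]$, and its moments of order below $r$ are bounded by Hoeffding's inequality. Thus $|\mathcal R(hP_x)|\lesssim\mathbf 1\{|Z|\le1\}P_0$. For $N\ge4$, the inequality $\log(1+t)\ge t-t^2$ on $|t|\le1/2$ gives
$$\frac{dP_x}{dP_0}\ge\exp\big(ax\sqrt NZ-Na^2\big)\ge e^{-2}\qquad\text{on }\{|Z|\le1\}.$$
So property 1 holds for a small enough $\gamma_r$.

*Property 2.* The measure $\Delta^r_x$ is exchangeable and annihilates every polynomial in $Z$ of degree less than $r$. The symmetrization of a product of $i$ distinct signs is a polynomial in $Z$ of degree $i$. Hence every product of fewer than $r$ signs has integral zero, which is property 2.

*Property 3.* The moment $\int Z^idP_x$ is a polynomial in $x$ of degree at most $i$, so it is orthogonal to $\Lambda_r$ when $i<r$. Therefore $\mathcal R$ annihilates the measure $\int hP_x\,d\mu=\int\Lambda_rP_x\,d\mu$. Property 3 follows from the linearity of $\mathcal R$. ∎

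### C.2 Imitating independent samples

Take $M=\lceil n^{1/(2s+d)}\rceil$. Then $a\asymp\rho$ and $na^2/m\le1/4$.

**Proposition 11.** *Let $\phi$ be continuous. Fix integers $r_1,r_2\ge0$, not both zero, and put $k=2(r_1+r_2)-1$ and*
$$\Gamma=\Big|\iint F(x,y)\Lambda_{r_1}(x)\Lambda_{r_2}(y)\,d\mu(x)\,d\mu(y)\Big| .$$
*Suppose $\|F\|_\infty/\sqrt m=o(\Gamma)$. Then there is $c>0$ such that, for large $n$, every estimator has error at least $c\Gamma$ with probability at least $1/12$ under some $k$-wise independent law in the model. If $r_1,r_2\ge1$, each sample is i.i.d. under that law.*

*Proof.* Given $x,y\in[-1,1]^m$, we generate the data in three stages.

1. Give each observation an independent uniform label $R$, and draw an independent fair sign $S$. Call a cube *regular* if it receives between $n/(2m)$ and $2n/m$ labels from each sample.

2. Give each observation a sign. Conditionally on the first stage, different cubes are independent. In a regular cube, the signs of the $X$'s and the $Y$'s have joint law
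$$P_{x_R}\otimes P_{y_R}+S\,\Delta^{r_1}_{x_R}\otimes\Delta^{r_2}_{y_R},\tag{12}$$
where each factor has the appropriate length $N$. This is a probability measure by Lemma 9. In all other cubes, omit the second summand.

3. Independently of the others, draw an observation with label $R$ and sign $\epsilon$ from the density $m(1+\epsilon u_R)\mathbf 1_R$.

If the second summand were omitted everywhere, this would produce fully independent samples from $p_x$ and $p_y$.

*The law lies in $\mathcal I_k(p_x,p_y)$.* Select any $k$ observations and condition on all the labels. By property 2, the second summand of (12) has zero marginal on the selected signs unless the cube contains at least $r_1$ selected $X$'s and at least $r_2$ selected $Y$'s. Since $k<2(r_1+r_2)$, this happens in at most one cube. The conditional law of the selected signs is therefore the product law plus a term linear in $S$, and that term averages to zero.

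If $r_1,r_2\ge1$, both factors of the second summand have total mass zero. The marginal law of either whole sample is then unchanged, so each sample is i.i.d.

*The two priors.* Under prior 0, the pairs $(x_R,y_R)$ are i.i.d. from $\mu\otimes\mu$, and the data have the law just constructed. Under prior 1, the pairs are i.i.d. from
$$\big(1+\gamma_{r_1}\gamma_{r_2}\Lambda_{r_1}(x)\Lambda_{r_2}(y)\big)\,d\mu(x)\,d\mu(y),$$
and the samples are fully independent.

By property 3, the prior-0 average of (12) with $S=1$ equals the prior-1 average of $P_{x_R}\otimes P_{y_R}$. So, given labels for which all cubes are regular, the data law under prior 0 with $S=1$ equals the data law under prior 1. Since $n/m$ grows as a power of $n$, Chernoff's bound shows that all cubes are regular with probability tending to one. The overlap of the two data laws is thus at least $1/2-o(1)$.

By (11), the prior means of $T$ differ by $\gamma_{r_1}\gamma_{r_2}\Gamma$, and both standard deviations are at most $\|F\|_\infty/\sqrt m$. Chebyshev's inequality and Lemma 10 with $\gamma=1/3$ finish the proof. ∎

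### C.3 Proof of Theorem 2

*The bound $r_\star$.* This part uses fully independent samples and the classical argument of [6, 13]. Choose a unit vector $v$ with $D^2\phi(1,1)[v^2]\ne0$, and take $M=\lceil n^{2/(4s+d)}\rceil$. Compare the uniform pair with $(p_{v_1x},p_{v_2x})$, where $x$ is uniform on $\{\pm1\}^m$. For every such $x$,
$$T-\phi(1,1)=\tfrac12a^2\|u\|_2^2\,D^2\phi(1,1)[v^2]+O(a^3).$$
Let $x'$ be an independent copy of $x$, and put $w=a^2\|u\|_2^2\,m^{-1}\sum_Rx_Rx'_R$. The second moment of the likelihood ratio is
$$\mathbb E(1+v_1^2w)^n(1+v_2^2w)^n\le\mathbb Ee^{nw}\le e^{n^2a^4/(2m)}\le e^{1/2}.$$
The overlap is therefore at least $1/2$, and Lemma 10 gives the bound $a^2\asymp n^{-4s/(4s+d)}$.

Next take $M=1$. The function $t\mapsto T(p_{v_1t},p_{v_2t})$ has nonzero second derivative at $0$, so its first derivative is nonzero at some $t_0\in(-1,1)$. The data laws at $t_0$ and $t_0+n^{-1/2}$ have bounded Kullback–Leibler divergence, so their overlap is bounded below. This gives the bound $n^{-1/2}$.

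*The bound $\rho^{\lfloor k/2\rfloor+1}$.* Put $r=\lfloor k/2\rfloor+1$. We need only consider $r=2$, and $r=3$ with $s<d/4$, since otherwise $\rho^r\le r_\star$. Choose $r_1+r_2=r$ with $\partial_1^{r_1}\partial_2^{r_2}\phi(1,1)\ne0$, taking $r_1,r_2\ge1$ if possible.

Expand $\phi$ about $(1,1)$ to total degree $r$. By orthogonality, only the monomial $x^{r_1}y^{r_2}$ contributes to $\Gamma$. Since $\int u^r\ne0$, we get $\Gamma\asymp a^r$. Since $\int u=0$, we also have $\|F\|_\infty\lesssim a^2$.

The hypothesis of Proposition 11 holds for $r=2$ because $m\to\infty$. It holds for $r=3$ because $a\sqrt m\asymp M^{d/2-s}\to\infty$. As $2r-1\ge k$, the theorem follows. ∎

### C.4 Proof of Theorem 3

For the upper bound, put each of the two sets in uniformly random order. Each sample is then i.i.d., so Theorem 1 applies. The lower bound $n^{-1/2}$ follows from Section C.3, using product couplings. It remains to prove the lower bound $\rho^2$.

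Take $M$ as in Section C.2, and put $\nu=n/2$ and $\kappa=\nu a^2/m\le1$. For $z\in[-1,1]^m$, the joint density
$$\pi_z=m\sum_R\big(\mathbf 1_R\otimes\mathbf 1_R+\kappa z_R\,u_R\otimes u_R\big)$$
has uniform marginals. We draw the pairs from $\frac12p_x\otimes p_y+\frac12\pi_z$, whose marginals are $p_{x/2}$ and $p_{y/2}$.

Under both priors, the triples $(x_R,y_R,z_R)$ are i.i.d. on $[-1,1]^3$. Their density is $1/8$ under prior 0, and
$$\tfrac18+(\partial_x\partial_y+\partial_z)\omega$$
under prior 1. Here $\omega\in C_c^\infty((-1,1)^3)$ is fixed, has $\int\omega>0$, and is small enough for this density to be nonnegative.

*Separation.* By (11) and integration by parts, the prior means of $T$ differ by
$$\int\omega\,\partial_x\partial_y\big[F(x/2,y/2)\big]=\frac{a^2}4\,\partial_1\partial_2\phi(1,1)\,\|u\|_2^2\int\omega+O(a^3).$$
Both standard deviations are $O(a^2/\sqrt m)$.

*An exact identity.* Consider three independent Poisson processes: single $X$'s with intensity $\nu p_x$, single $Y$'s with intensity $\nu p_y$, and pairs with intensity $\nu\pi_z$. Record only the set of all $X$'s and the set of all $Y$'s. For measurable $g,h$ with values in $[0,1]$, the generating functional is
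$$
\begin{aligned}
\mathbb E\prod g(X)\prod h(Y)&=\exp\Big\{\nu\!\int(g-1)p_x+\nu\!\int(h-1)p_y+\nu\!\iint(g\otimes h-1)\pi_z\Big\}\\
&=c(g,h)\prod_R\exp\big(t_Rx_R+t'_Ry_R+t_Rt'_Rz_R\big).
\end{aligned}
$$
Here $t_R=\nu a\int gu_R$, $t'_R=\nu a\int hu_R$, and $c(g,h)$ does not depend on the parameters.

The function $e^{tx+t'y+tt'z}$ is annihilated by $\partial_x\partial_y-\partial_z$. Integration by parts shows that it has the same mean under both priors. The two mixtures of the Poisson experiment therefore have the same generating functional, and hence the same law.

*Fixed sample size.* Let $P_{i,J}$ be the law of the two sets under prior $i$, when $J$ pairs come from $\pi_z$ and $n-J$ points come from each of $p_x$ and $p_y$. The actual data law is $\sum_J\beta_JP_{i,J}$, where $\beta_J=2^{-n}\binom nJ$.

Condition the Poisson experiment on the observable event that both sets have exactly $n$ points. The three Poisson counts are independent of the parameters, so the identity above becomes
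$$\sum_Jw_JP_{0,J}=\sum_Jw_JP_{1,J},\qquad w_J=\frac{\beta_J\,\psi(n-J)}{\sum_{J'}\beta_{J'}\,\psi(n-J')},$$
where $\psi$ is the Poisson mass function with mean $n/2$.

By Stirling's formula, $\psi\lesssim n^{-1/2}$ everywhere, and $\psi(n-J)\gtrsim n^{-1/2}$ when $|J-n/2|\le\sqrt n$. This range has $\beta$-probability at least $3/4$. Hence $w_J\le C\beta_J$ for a constant $C$. Both actual data laws thus dominate $1/C$ times a common probability measure. Lemma 10 now gives the lower bound $a^2\asymp\rho^2$. ∎

## D Proofs of Corollaries 4, 5 and 6

For $\phi=x^\alpha y^\beta$, the mixed derivatives at $(1,1)$ are
$$\partial_1\partial_2\phi=\alpha\beta,\qquad\partial_1^2\partial_2\phi=\alpha\beta(\alpha-1),\qquad\partial_1\partial_2^2\phi=\alpha\beta(\beta-1).$$
For $\phi=x\log(x/y)$ we have $\partial_1\partial_2\phi=-1$ and $\partial_1\partial_2^2\phi=1$ there. For $\phi=(x-y)^2$ we have $\partial_1\partial_2\phi=-2$. Theorems 1 and 2 therefore give the stated rates for $T$.

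The Tsallis divergence is an affine function of $T$. For the Rényi divergence, $T$ lies in a known compact subinterval of $(0,\infty)$, on which the logarithm is bi-Lipschitz. Clipping estimates to the known range transfers both bounds. This proves Corollaries 4 and 5.

For total variation, plug in $\Pi_0\mathbb F^{(0)}$. By (4), its expected $L_1$ error is $O(\rho)$ under pairwise independence. For the lower bound, $F(x,y)=\frac12a\|u\|_1|x-y|$. Writing $|x-y|=\int(\mathbf 1\{x\le t\}-\mathbf 1\{y\le t\})^2dt$ gives, for every $r\ge1$,
$$\iint|x-y|\,\Lambda_r(x)\Lambda_r(y)\,dx\,dy=-2\int_{-1}^1\Big(\int_{-1}^t\Lambda_r\Big)^2dt\ne0 .$$
Proposition 11 with $r_1=r_2=r$ and $4r-1\ge k$ then gives the lower bound $\Gamma\asymp a\asymp\rho$. ∎
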